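# Minimax bias choice of the regression fit and the loss functions for generalized M-scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Aelst, Willems and Zamar (2013) found the regression fit that minimizes the maxbias of a given generalized M-scale, under two monotonicity conditions. We remove both conditions. For symmetric unimodal errors and any initial scale based on absolute residuals, no equivariant fit improves on the bias curves obtained with known regression coefficients, and a single clipped scale stays within these curves. We then optimize over the loss functions as well. For Gaussian errors and 50% breakdown point, their Hampel-like problem has exactly one solution that minimizes both explosion and implosion bias at every contamination level. We give this solution and its exact maxbias curves. At a fixed contamination level, as its efficiency tends to one, it is also asymptotically minimax among extended one-step M-scales with 50% breakdown point and at least the same efficiency.

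*Keywords:* residual scale, maxbias, MM-scale, Hampel's problem, efficiency

*2020 MSC:* 62F35, 62J05

## 1. Introduction

Robust inference in linear regression needs a scale estimator that is precise for clean data and has small bias under contamination. Estimators with the same influence function and breakdown point can have very different maxbias curves, so these two criteria do not settle the choice.

Minimax bias M-scales were studied by Martin and Zamar (1989, 1993). The bias of more efficient univariate scales was examined by Rousseeuw and Croux (1994) and Berrendero and Zamar (1999). See Berrendero, Mendes and Tyler (2007) for regression MM-estimators, and Adrover and Ruiz (2025) for recent work on scatter.

The closest work is Van Aelst, Willems and Zamar (2013), hereafter VWZ. Their Theorem 2 shows that, for a fixed loss function and initial scale, minimizing the generalized M-scale over its regression arguments gives minimax bias. It relies on their conditions (A3), that $s^2E\rho(u/s)$ is nondecreasing in $s$, and (A4), that the initial scale is extreme under contamination at zero and infinity. Their Theorem 3 constructs many pairs of loss functions with maximal efficiency for a given gross-error sensitivity. These pairs need not satisfy (A3). VWZ therefore compare a few of them numerically, through bias expressions known only to be lower bounds.

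We strengthen their Theorem 2 in two ways. First, we obtain the optimal bias curves without (A3) and (A4). Second, at the Gaussian model we minimize over the regression fit and over all solutions of the Hampel-like problem with 50% breakdown point. At high efficiency the best solution violates (A3), so the earlier theorem does not cover it.

We use the following notation. Let $H_{\beta,\sigma,G}$ be the law of $(y,z)$ when
$$y=(1,z^t)\beta+\sigma u,\qquad z\sim G,\quad u\sim F_0\ \text{ independent}.$$
By equivariance the central model is $H_0=H_{0,1,G_0}$, with $G_0$ arbitrary. Its neighborhood is $\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*\}$, with $H^*$ arbitrary. Residuals are $r(v)=y-(1,z^t)v$. We assume throughout:

**(A1)** Loss functions are even, bounded, nondecreasing on $[0,\infty)$, zero at zero and not identically zero.

**(A2)** $F_0$ has a continuous even density $f_0$, strictly decreasing on $[0,\infty)$.

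These give the familiar inequality (Anderson, 1955)
$$P_{H_0}(|r(v)|>t)\ge P(|u|>t)\qquad\text{for all }v,t.\tag{1}$$

The initial scale $\hat s(H;v)$ is any scale equivariant functional of the law of $|r(v)|$ under $H$, such as an M-scale or an LTS-scale. With $b=E\rho(u)$, put
$$g(H;v_1,v_2)=\hat s(H;v_1)\left\{\frac1bE_H\,\rho\!\left(\frac{r(v_2)}{\hat s(H;v_1)}\right)\right\}^{1/2}.$$
A *generalized M-scale* is $g(H;\tilde\beta(H),\hat\beta(H))$, where $\tilde\beta,\hat\beta$ are regression functionals. It is an *extended one-step M-scale* if $\hat s(H;v)$ solves $E_H\rho_0(r(v)/s)=b_0$, where $\rho_0(\infty)=1$ and $b_0=E\rho_0(u)$.

The supremum and infimum of a scale over $\mathcal H_\epsilon$ are written $\sigma^+(\epsilon)$ and $\sigma^-(\epsilon)$. Its overall maxbias is $B(\epsilon)=\max\{\log\sigma^+(\epsilon),-\log\sigma^-(\epsilon)\}$. Equivariance of a regression functional includes, as usual, multiplication of $y$ by $-1$.

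Section 2 describes all solutions of the Hampel-like problem. Section 3 treats the regression fit and Section 4 the loss functions. Section 5 replaces the sensitivity constraint by an efficiency constraint. Proofs are in the Appendix.

## 2. Influence function and Hampel optimality

Here and in Sections 4 and 5, $F_0=\Phi$. Let $\mathcal P$ be the set of absolutely continuous pairs $(\rho_0,\rho)$ with $b_0=1/2$, the tuning for 50% breakdown point. Multiplying $\rho$ by a positive constant does not change the estimator, and we identify such pairs.

By equations (9)–(10) of VWZ, the influence function with Fisher-consistent regression functionals is
$$\chi(u)=\frac{W(\rho_0(u)-\frac12)+\rho(u)-b}{2b},\qquad W=\frac{2b-E[u\rho'(u)]}{E[u\rho_0'(u)]}.\tag{2}$$
Integration by parts gives $E[\chi(u)(u^2-1)]=1$. The efficiency is $1/(2E\chi^2)$. The *Hampel-like problem* is to minimize $E\chi^2$ over $\mathcal P$ subject to $|\chi|\le\gamma$. We take $\gamma>\gamma_0$, where $\gamma_0\approx1.17$ is the smallest possible sensitivity.

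Let $F$, $f$ and $m$ be the distribution function, density and median of $u^2$. Put $T=1-F$ and $h(t)=tT(t)$. Call an interval *balanced* if the average of $T$ over it is $1/2$, and let $[0,C_0]$ be the balanced interval starting at zero.

We use Hampel's theorem for the normal scale model (Hampel et al., 1986, Section 2.4). Subject to $E\chi=0$, $E[\chi(u)(u^2-1)]=1$ and $|\chi|\le\gamma$, the variance has an almost everywhere unique minimizer $\chi_\gamma$. It is a positive multiple of $u^2-\mu$ clipped to $[-\kappa,\kappa]$, and $\kappa\to\infty$ as $\gamma\to\infty$. Set
$$C=\mu+\kappa,\quad D=\max(\mu-\kappa,0),\quad \lambda(u)=\min(u^2,C)-\min(u^2,D),\quad \eta=2\{h(C)-h(D)\}.$$
The centering condition reads $\int_D^CT=\mu-D$, which leaves two cases:

* **Case I:** $D=0$ and $C\ge C_0$.
* **Case II:** $D>0$ and $[D,C]$ is balanced.

**Proposition 1.** *For every $\gamma>\gamma_0$, the solutions of the Hampel-like problem are exactly the pairs*
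$$\rho_0(u)=\frac1\eta\int_0^{u^2}a(t)\,dt,\qquad\rho=\lambda-\eta\rho_0,\tag{3}$$
*where $0\le a\le1_{[D,C]}$, $\int a=\eta$ and $\int aT=\eta/2$. They all have $b=\int_D^Ctf(t)\,dt$. There is a unique balanced interval $[A_1,A_2]$ of length $\eta$, and it lies in $(D,C)$. In particular,*
$$\rho_0^*(u)=\frac{\min(u^2,A_2)-\min(u^2,A_1)}{\eta},\qquad\rho^*=\lambda-\eta\rho_0^*\tag{4}$$
*is always a solution.*

Thus the monotonicity proviso in Theorem 3 of VWZ can always be met.

## 3. Maxbias and the choice of the regression fit

Now let $F_0$ be any law satisfying (A2). Fix $\bar\epsilon\le1/2$ such that $0<\hat s(H;v)<\infty$ for all $v$ and $H\in\mathcal H_\epsilon$, $\epsilon<\bar\epsilon$. The bias curves for known regression coefficients are
$$S^+(\epsilon)=\sup_{H\in\mathcal H_\epsilon}g(H;0,0),\qquad S^-(\epsilon)=\inf_{H\in\mathcal H_\epsilon}g(H;0,0).$$
They do not depend on $G_0$.

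Call $(\sigma,\epsilon)$ *compatible* with $H$ if $\epsilon<\bar\epsilon$ and $H\ge(1-\epsilon)H_{\beta,\sigma,G}$ for some $\beta$ and $G$. Taking extrema over compatible pairs, define
$$\underline\sigma(H)=\sup\sigma S^-(\epsilon),\qquad\overline\sigma(H)=\inf\sigma S^+(\epsilon),$$
with values $0$ and $\infty$ if there are none. Starting from any regression invariant, scale equivariant generalized M-scale $\sigma^\circ$ based on $\hat s$ and $\rho$, let
$$\sigma_{\rm opt}(H)=\operatorname{median}\{\underline\sigma(H),\sigma^\circ(H),\overline\sigma(H)\}.$$
This scale has the same equivariance and requires no knowledge of $\epsilon$ or $G_0$. It combines the two-point argument of Huber (1964) and Donoho and Liu (1988) with an intersection of intervals in the manner of Lepski (1990).

**Theorem 1.** *Assume (A1)–(A2), and let $0\le\epsilon<\bar\epsilon$.*

*(i) For all equivariant regression functionals $\tilde\beta,\hat\beta$,*
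$$\sigma^+_{\rm opt}(\epsilon)\le S^+(\epsilon)\le\sigma^+(\epsilon;\tilde\beta,\hat\beta),\qquad
\sigma^-_{\rm opt}(\epsilon)\ge S^-(\epsilon)\ge\sigma^-(\epsilon;\tilde\beta,\hat\beta).$$

*(ii) If $H\in\mathcal H_\epsilon$ has finitely supported contamination, then*
$$|\sigma_{\rm opt}(H)-g(H;0,0)|\le|\sigma^\circ(H)-g(H;0,0)|.$$
*Hence, if $\sigma^\circ$ has the same value and influence function at $H_0$ as $g(\cdot\,;0,0)$, so does $\sigma_{\rm opt}$.*

*(iii) Let $H\in\mathcal H_\epsilon$. Suppose that $\rho$ is continuous, $\hat s(H;\cdot)$ is continuous and unbounded, and $g(H;\cdot,\cdot)$ attains its minimum. Then $\sigma_{\rm opt}(H)=g(H;v_1,v_2)$ for some $v_1,v_2$.*

Attainment of the minimum is also presupposed by VWZ. Like their minimizer, the pair in (iii) need not be unique. The set of such pairs is equivariant, but we do not claim an equivariant selection. If (A3) and (A4) hold for every design and $\sigma^\circ=\min g$, their Theorem 2 shows that no clipping occurs.

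Empirical distributions have no compatible pairs, so a sample version needs some tolerance. Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $Q_n(t)$ be the largest fraction of squared residuals not exceeding $t$, over all fits. For Gaussian errors, retain $(\sigma,\epsilon)$ if $\epsilon+2\delta_n<\bar\epsilon$ and
$$-\delta_n\le Q_n(t)-(1-\epsilon)F(t/\sigma^2)\le\epsilon+\delta_n\qquad\text{for all }t\ge0.\tag{5}$$
Define $\underline\sigma_n,\overline\sigma_n$ as before, using the retained pairs and $S^\pm(\epsilon+2\delta_n)$. Clip the starting estimator to $[\underline\sigma_n/k_n,\,k_n\overline\sigma_n]$, where $k_n=(1+\delta_n)S^+(2\delta_n)/S^-(2\delta_n)$.

**Proposition 2.** *Let $F_0=\Phi$, and let $S^\pm$ be positive, finite and continuous with $S^\pm(0)=1$. For $\epsilon<\bar\epsilon$, the clipped estimator lies in $[S^-(\epsilon)-o(1),S^+(\epsilon)+o(1)]$ with probability tending to one, uniformly over $\mathcal H_\epsilon$. At $H_0$, a $\sqrt n$-consistent starting estimator is unchanged with probability tending to one.*

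## 4. Least biased loss functions

For the pair (4), no clipping is needed. We use the MM-scale in the two-stage form suggested by Yohai (1987):
$$s=\inf_v\hat s(H;v),\qquad\sigma_{MM}^2(H)=\frac{s^2}{b}\inf_vE_H\rho(r(v)/s).\tag{6}$$
When the infima are attained, this is the extended one-step M-scale based on the S and MM regression fits. Write $\sigma_*$ for (6) with the pair (4).

For a pair in $\mathcal P$, let $e(x)=E\rho_0(u/\sqrt x)$. Define $x_-<1<x_+$ by
$$(1-\epsilon)e(x_-)=\tfrac12,\qquad(1-\epsilon)e(x_+)+\epsilon=\tfrac12.$$
Stars refer to the pair (4). The following functions are the same for all solutions (3):
$$L(x)=(1-\epsilon)\int_{Dx}^{Cx}T(t)\,dt-\frac{\eta x}2,\qquad U(x)=L(x)+\epsilon(C-D)x.$$

Competitors may use any regression functionals that vanish at
$$H^K_\epsilon=(1-\epsilon)H_0+\tfrac\epsilon2(\Delta_{(K,0)}+\Delta_{(-K,0)})$$
for $K=0$ and all large $K$, where $\Delta$ denotes a point mass. We call these functionals *centered*. Every equivariant functional is centered.

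**Theorem 2.** *Let $F_0=\Phi$, $\gamma>\gamma_0$ and $0<\epsilon<1/2$. For every $G_0$,*
$$\sigma_*^+(\epsilon)^2=U(x_+^*)/b,\qquad\sigma_*^-(\epsilon)^2=L(x_-^*)/b>0.\tag{7}$$
*Every extended one-step M-scale based on a solution $(\rho_0,\rho)$ of the Hampel-like problem and on centered regression functionals satisfies*
$$\sigma^+(\epsilon)\ge\sigma_*^+(\epsilon),\qquad\sigma^-(\epsilon)\le\sigma_*^-(\epsilon).$$
*Both inequalities are strict unless $(\rho_0,\rho)=(\rho_0^*,\rho^*)$. Moreover, $\sigma_{MM}^+(\epsilon)^2=U(x_+)/b$ for every solution.*

The last assertion shows that the explosion bound used for Figure 4 of VWZ is exact for the scale (6), whether or not (A3) holds.

**Remark 1 (size of the gain).** At 95% efficiency, $C\approx5.65$, $D=0$ and $[A_1,A_2]\approx[0.359,0.556]$. For $\epsilon=0.45$ we get $\sigma_*^+\approx4.3$, against $5.4$ for the solution with Huber's initial loss.

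Near the breakdown point the gain is unbounded. Since $e_*(x)\le T(A_1x)\le\exp(-A_1x/2)$,
$$\sigma_*^+(\epsilon)=O\Big(\sqrt{\log\tfrac1{1-2\epsilon}}\Big).$$
The Huber, biweight and Yohai–Zamar initial losses satisfy $\rho_0(u)\ge cu^2$ near zero. For any such solution, $e(x)\ge c'/x$ on $[1,\infty)$. Since $U(x_+)/b\ge\epsilon x_+$, its explosion bias is at least of order $(1-2\epsilon)^{-1/2}$.

**Remark 2 (failure of (A3)).** Let $V(x)=xE\rho^*(u/\sqrt x)$. As $\gamma\to\infty$, $[A_1,A_2]$ shrinks to $m$, and
$$\frac{V(2)-V(1)}\eta=\frac{\int_C^{2C}T}{2CT(C)}-2e_*(2)+\frac12\longrightarrow\frac12-2T(2m)<0,$$
because $T(2m)>1/3$. So (A3) fails for large $\gamma$. Taking $v_2=0$ and an intercept $v_1$ with $\hat s(H_0;v_1)=\sqrt2$ then gives $g(H_0;v_1,v_2)<1$. The joint minimum of VWZ is thus not even Fisher-consistent for this pair, and dropping (A3) does require a different fit.

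## 5. Maxbias at high efficiency

Finally, we let competitors have any influence function. Let $1-\delta$ be the efficiency of $\chi_\gamma$, and define $q=q(\epsilon)$ by $(1-\epsilon)T(mq)+\epsilon=1/2$.

**Theorem 3.** *Let $F_0=\Phi$ and fix $0<\epsilon<1/2$. As $\gamma\to\infty$,*
$$\sigma_*^+(\epsilon)^2\sim2\epsilon q\log(1/\delta),\qquad \inf B(\epsilon)\ge B_*(\epsilon)-o(1).$$
*Here $B_*$ is the overall maxbias of $\sigma_*$. The infimum is over all pairs in $\mathcal P$ with efficiency at least $1-\delta$ and all centered regression functionals.*

## 6. Appendix

We use $h'=T-tf$ and $h''=f(t)(t-3)/2$, together with
$$M(t):=\int_0^tT=F(t)-2tf(t)+tT(t).$$
Normal tables give
$$M(1.08)>0.54,\quad M(1.1)<0.55,\quad M(2.7)<0.832,\quad M(4.32)<0.935,$$
$$h'(m)>0.28,\quad h'(1.1)>0,\quad h'(3)>-0.08,\quad1/f(1.1)<4.6.$$
Since $M(t)/t$ decreases, $1.08<C_0<1.1$.

**Proof of Proposition 1.** Each $\alpha\in[0,m)$ is the left end of exactly one balanced interval $[\alpha,\omega(\alpha)]$. The function $\omega$ decreases continuously from $C_0$ to $m$. Balanced intervals are therefore nested, with one of each length in $(0,C_0]$.

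In Case I, Mills' inequality gives $0<\eta\le4\sqrt C\phi(\sqrt C)\le4\phi(1)<C_0$. In Case II, $C<C_0$ and $0<h'<T$ on $[D,C]$, so $0<\eta<2\int_D^CT=C-D$. This proves the claim about $[A_1,A_2]$.

Next,
$$E[u\lambda'(u)]=2\int_D^Ctf=2E\lambda-\eta.\tag{8}$$
For a pair (3), $b=E\lambda-\eta/2$, so (2) and (8) give $W=\eta$. Its influence function is a multiple of $\lambda-E\lambda$ and, by the normalization, equals $\chi_\gamma$. By Hampel's theorem the pair is a solution, and every solution has $\chi=\chi_\gamma$.

Conversely, if $\chi=\chi_\gamma$, rescale $\rho$ so that $W\rho_0+\rho=\lambda$. The definition of $W$ gives $2b=E[u\lambda']$, while $W/2+b=E\lambda$. Hence $W=\eta$ by (8). Both $\eta\rho_0$ and $\lambda-\eta\rho_0$ are nondecreasing in $|u|$, which gives (3). ∎

**Lemma 1.** *Let $f_\sigma(y)=f_0(y/\sigma)/\sigma$. If a measure of total mass $c$ dominates $c_iH_{\beta_i,\sigma_i,G_i}$ for $i=1,2$, then $\int\max_ic_if_{\sigma_i}\le c$.*

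**Proof.** Let $w_i$ be the density of $G_i$ with respect to $\nu=G_1+G_2$. Then
$$c\ge\iint\max_i\{c_iw_i(z)f_{\sigma_i}(y-(1,z^t)\beta_i)\}\,dy\,d\nu(z).$$
For fixed $z$, the upper level sets of the two functions are intervals. The length of their union is smallest when they have a common center. So setting $\beta_1=\beta_2=0$ cannot increase the inner integral. Now integrate first over $z$ and use $\int\max\ge\max\int$. ∎

**Proof of Theorem 1.** (i) Symmetrizing $H\in\mathcal H_\epsilon$ under $y\mapsto-y$ preserves both the neighborhood and the law of $|y|$. Equivariant regression functionals vanish at the symmetrized law. Every value $g(H;0,0)$ is therefore taken by the competitor, which proves the two comparisons with it.

Let $(\sigma_i,\epsilon_i)$, $i=1,2$, be compatible with $H$. By Lemma 1, some probability law on the line dominates both $(1-\epsilon_i)f_{\sigma_i}$. When $y$ has that law, $g(\cdot\,;0,0)$ belongs to both intervals $\sigma_i[S^-(\epsilon_i),S^+(\epsilon_i)]$. Hence $\underline\sigma(H)\le\overline\sigma(H)$. If $H\in\mathcal H_\epsilon$, the pair $(1,\epsilon)$ is compatible, so
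$$S^-(\epsilon)\le\underline\sigma(H)\le\sigma_{\rm opt}(H)\le\overline\sigma(H)\le S^+(\epsilon).$$

(ii) Suppose $H\ge(1-\epsilon')H_{\beta,\sigma,G}$. The right side has no atoms, so it is also dominated by $(1-\epsilon)H_0$. Lemma 1 with $c=1-\epsilon$ gives $(1-\epsilon')f_\sigma\le(1-\epsilon)f_0$. The law of $y$ is thus an $\epsilon'$-contamination of $f_\sigma$. This holds for every compatible pair, so $g(H;0,0)\in[\underline\sigma(H),\overline\sigma(H)]$. Projection onto an interval does not increase the distance to any of its points.

(iii) The function $g(H;\cdot,\cdot)$ is continuous. It is unbounded: choose $v_1$ with $\hat s$ large and send the intercept of $v_2$ to infinity. Its range is therefore $[\min g,\infty)$.

For a compatible pair $(\sigma,\epsilon')$ with coefficient $\beta$, we have $g(H;\beta,\beta)\le\sigma S^+(\epsilon')$. Thus $\min g\le\min(\overline\sigma,\sigma^\circ)\le\sigma_{\rm opt}$. Also $P_H(|y|\le t)\le1/2+2tf_0(0)/\sigma$ for all $t$. This bounds the compatible $\sigma$, so $\underline\sigma$ and $\sigma_{\rm opt}$ are finite. ∎

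**Proof of Proposition 2.** Take retained pairs with $\sigma_1<\sigma_2$. The weighted normal densities cross at most once in $|y|$. By (5), for some $t\ge0$,
$$\int\max_i(1-\epsilon_i)f_{\sigma_i}=(1-\epsilon_1)F(t/\sigma_1^2)+(1-\epsilon_2)T(t/\sigma_2^2)\le1+2\delta_n.$$
Hence some probability law dominates both $(1-\epsilon_i-2\delta_n)f_{\sigma_i}$. This is trivial if $\sigma_1=\sigma_2$. As before, $\underline\sigma_n\le\overline\sigma_n$.

Slabs form a VC class, so their empirical probabilities have maximal error $O_P(n^{-1/2})$, uniformly in $H$. By (1), the pair $(1,\epsilon)$ is retained with probability tending to one. On that event,
$$S^-(\epsilon+2\delta_n)\le\underline\sigma_n\le\overline\sigma_n\le S^+(\epsilon+2\delta_n).$$
Since $k_n\to1$, the first claim follows. For $\epsilon=0$ the clipping interval then contains $[(1+\delta_n)^{-1},1+\delta_n]$, which gives the second. ∎

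The next lemma uses the cut argument of Karlin and Novikoff (1963). That concentrating the increase of a loss function reduces the bias of an M-scale goes back to Martin and Zamar (1989).

**Lemma 2.** *(a) For $x>1$, the ratio $F(xt)/F(t)$ strictly decreases in $t$, and $T(xt)$ is a strictly convex function of $T(t)$. For $x<1$, the ratio $T(xt)/T(t)$ strictly increases in $t$, and $T(xt)$ is a strictly concave function of $T(t)$.*

*(b) Let $w\le1/\eta$ be a probability density on $[0,\infty)$ with $\int wT=1/2$. Then $\int w(t)T(xt)\,dt$ is at least $e_*(x)$ for $x>1$ and at most $e_*(x)$ for $x<1$. Equality requires $w=1_{[A_1,A_2]}/\eta$ almost everywhere.*

**Proof.** Part (a) follows from the strict monotonicity of the ratio of derivatives, $xf(xt)/f(t)=\sqrt x\exp\{-(x-1)t/2\}$.

For (b) with $x>1$, subtract from $T(xt)$ the affine function of $T(t)$ that agrees with it at $A_1$ and $A_2$. The remainder is negative inside $[A_1,A_2]$ and positive outside. The function $w-1_{[A_1,A_2]}/\eta$ is nonpositive inside, nonnegative outside, and orthogonal to $1$ and $T$. Integrating the product proves the claim. For $x<1$ the remainder has the opposite signs. ∎

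**Proof of Theorem 2.** For a solution (3), we have $e(x)=\eta^{-1}\int a(t)T(xt)\,dt$. For any residual $r$,
$$xE\rho(r/\sqrt x)=\int_{Dx}^{Cx}P(r^2>t)\,dt-\eta xE\rho_0(r/\sqrt x).\tag{9}$$

*Step 1: $U$ strictly increases on $(0,x_+]$, for every solution.* Differentiation gives $U'(x)=j(C)-j(D)$, where
$$j(t)=t\{F(t)-(1-\epsilon)F(xt)\}.$$
For $x\le1$,
$$j(t)=\epsilon tF(t)+(1-\epsilon)\int_x^1t^2f(\xi t)\,d\xi.$$
This vanishes at zero, is positive for $t>0$, and strictly increases on $[0,3]$. So $U'>0$ in both Case I and Case II.

For $1<x\le x_+$, write $j(t)=tF(t)\{1-(1-\epsilon)F(xt)/F(t)\}$. The factor in braces strictly increases by Lemma 2. Its average with weight $aF$ is nonnegative, because $(1-\epsilon)(1-e(x))\le1/2$. It is therefore positive at $C$, and $j(C)>j(D)$.

*Step 2: competitors.* Lemma 2 gives $x_+\ge x_+^*$ and $x_-\le x_-^*$, strictly unless $\rho_0=\rho_0^*$. For $x<1$, put $\theta(t)=T(xt)/T(t)$. For every solution, $2e(x)$ is the average of $\theta$ with weight $aT$, so
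$$\theta(D)<2e(x)<\theta(C).\tag{10}$$
On $[x_-,x_-^*]$ we have $2(1-\epsilon)e(x)\le1\le2(1-\epsilon)e_*(x)$. Applying (10) to both $e$ and $e_*$ gives
$$L'(x)=h(C)\{(1-\epsilon)\theta(C)-1\}+h(D)\{1-(1-\epsilon)\theta(D)\}>0.$$
By (9), the squared scale of a centered competitor is $U(x_+)/b$ at $H_\epsilon^K$ for large $K$, and $L(x_-)/b$ at $H_\epsilon^0$. The comparisons, including strictness, now follow once (7) is proved.

*Step 3: explosion of the MM-scale, for every solution.* Let $H\in\mathcal H_\epsilon$, and let $x=s^2$ in (6). By (1) and comparison with $v=0$, we have $x_-\le x\le x_+$. Minimality of $s$ also gives
$$E_H\rho_0(r(v)/\sqrt x)\ge\tfrac12\qquad\text{for every }v.\tag{11}$$
Use (9) and (11) at $v=0$, with $P_H(y^2>t)\le(1-\epsilon)T(t)+\epsilon$. This yields $b\sigma_{MM}^2\le U(x)\le U(x_+)$.

For sharpness, contaminate with $z=0$ and $y$ uniform on $[-K,K]$. For every $v$, the contamination gives probability at most $\sqrt{Cx_+}/K$ to $\{r(v)^2\le Cx_+\}$. As $K\to\infty$, its contribution to each expected loss therefore tends to $\epsilon$ times the supremum of that loss, uniformly in $v$ and $x\le x_+$. By (1), $s^2\to x_+$ and $b\sigma_{MM}^2\to U(x_+)$.

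*Step 4: implosion when $x\le1$.* From now on the pair is (4), and we omit stars. Let $V$ be as in Remark 2. By (9),
$$V(x)=\int_{Dx}^{Cx}T-\eta xe(x),\qquad L(x_-)=(1-\epsilon)V(x_-)>0.$$
At $H_\epsilon^0$ both infima in (6) are attained at zero, so $b\sigma_*^2=L(x_-)$ there. It remains to prove $b\sigma_*^2(H)\ge(1-\epsilon)V(x_-)$ for every $H\in\mathcal H_\epsilon$.

By (1),
$$b\sigma_*^2(H)\ge(1-\epsilon)V(x).\tag{12}$$
On $(0,1)$, inequality (10) and $e'<0$ give
$$V'(x)\ge h(C)\{\theta(C)-2e(x)\}+h(D)\{2e(x)-\theta(D)\}>0.$$
This settles $x\le1$. Assume henceforth that $1<x\le x_+$.

*Step 5: implosion in Case I.* Write $e=e(x)<1/2$. We first show that
$$xe+4e^3\le1.\tag{13}$$
Lemma 2(b), with $w$ uniform on $[0,C_0]$, gives
$$e\le\bar e(x):=\frac{M(C_0x)}{C_0x}\le\frac{M(1.08x)}{1.08x}.$$
The function $\bar e$ is convex and decreasing, with $\bar e(1)=1/2$ and $\bar e(5/2)<5/16$. There are three ranges.

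* If $x\le5/2$, convexity gives $x\le5-8e$. Hence $xe+4e^3\le1-(1-e)(1-2e)^2\le1$.
* If $5/2\le x\le4$, then $xe\le M(4.32)/1.08<0.87$ and $4e^3<0.13$.
* If $x\ge4$, then $xe\le1/1.08<0.93$ and $4e^3<1/16$.

This proves (13).

Define $\xi\in(0,1)$ by $e(\xi)=1-e$. Since $e(x_+)+e(x_-)=1$, we have $\xi\ge x_-$. So $V(\xi)\ge V(x_-)$ by Step 4. The function $s\mapsto1-e(s^2)$ is concave, with values $0$ at zero and $1/2$ at one. Hence $e\ge\sqrt\xi/2$, that is, $\xi\le4e^2$. Now
$$V(x)-V(\xi)=C\int_\xi^xT(Ct)\,dt-\eta\{xe-\xi(1-e)\}.$$
Recall that $T$ is convex and decreasing, and that $CT(C)=\eta/2$.

If $x+\xi\le2$, Jensen's inequality bounds the first term below by $\eta(x-\xi)/2$. This is at least the subtracted term, since $e<1/2$.

If $x+\xi>2$, apply Jensen's inequality on $[\xi,2-\xi]$. The first term is then at least $\eta(1-\xi)$, so by (13)
$$V(x)-V(\xi)\ge\eta\{1-(x+\xi)e\}\ge0.$$
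In both cases $V(x)\ge V(x_-)$, and (12) applies.

*Step 6: implosion in Case II.* We first show that
$$C-A_2\le3(A_1-D).\tag{14}$$
For a balanced interval $[\alpha,\omega]$, put $y_1=T(\alpha)-1/2$ and $y_2=1/2-T(\omega)$. Then $\omega'(\alpha)=-y_1/y_2$. Change variables from $t$ to $|T(t)-1/2|$, and use $1/f(t)\ge\sqrt{2\pi t}\ge\pi F(t)$ and $y_1\le1/2$. This gives
$$\frac{\pi y_1^2}{12}\le\pi\int_0^{y_1}y(\tfrac12-y)\,dy\le\int_\alpha^m(T-\tfrac12)=\int_m^\omega(\tfrac12-T)\le\frac{y_2^2}{2f(1.1)}.$$
Thus $y_1^2/y_2^2<27.6/\pi<9$. Integrating $\omega'$ over $[D,A_1]$ proves (14).

For any $v$, (11) implies $P_H(r(v)^2>t)\ge1/2$ for $t\le A_1x$. By (1), this probability is at least $(1-\epsilon)T(t)$ for all $t$. The form of $\rho^*$ therefore gives $b\sigma_*^2(H)\ge(1-\epsilon)J(x)$, where
$$J(x)=\int_{Dx}^{A_1x}\max(T,\tfrac12)+\int_{A_2x}^{Cx}T.$$
The slope of $t\max(T(t),1/2)$ is at least $h'(m)$, and the slope of $h$ is at least $h'(3)$. By (14),
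$$J'(x)\ge0.28(A_1-D)-0.08(C-A_2)>0.$$
Since $A_1<m$, we conclude that $J(x)\ge J(1)=V(1)\ge V(x_-)$. ∎

**Proof of Theorem 3.** Put $N=2\log(1/\delta)$. For any pair in $\mathcal P$, let $d=2\chi-(u^2-1)$, so that $Ed^2=4E\chi^2-2$.

For the pair (4) and large $\gamma$, we have $D=0$, $b=1-\int_C^\infty tf$ and
$$d=(b^{-1}-1)(u^2-1)-b^{-1}\{(u^2-C)_+-E(u^2-C)_+\}.$$
Hence $2\delta\le Ed^2=O(C^2\exp(-C/2))$. So $\delta\to0$ and $C\le(1+o(1))N$. Also $\eta\to0$ and $A_1,A_2\to m$. Thus $x_+^*\to q$, and $x_-^*$ has a positive limit. By (7),
$$\sigma_*^+(\epsilon)^2\sim\epsilon qC,\qquad\sigma_*^-(\epsilon)^2\to1-\epsilon.\tag{15}$$

Now take any competitor, normalized so that $b=1$. Letting $K\to\infty$ in $H_\epsilon^K$ gives
$$\sigma^+(\epsilon)^2\ge\epsilon x_+\rho(\infty).\tag{16}$$
By (7) and (9), this also holds for $\sigma_*$. Jensen's inequality and Lemma 2(a) give $e(x)\ge T(mx)$ for $x>1$, so $x_+\ge q$.

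Suppose first that $W\le N^{3/4}$, and fix $0<c<1$. We have $Ed^2\le2\delta/(1-\delta)$, whereas
$$P(cN-1\le u^2\le cN)\ge\delta^c/\sqrt{2\pi cN}.$$
For small $\delta$ there are therefore points $u_0,u_1$ with $u_0^2\le1$, $u_1^2\ge cN-1$ and $|d(u_i)|\le1$. By (2),
$$\rho(\infty)+\max(W,0)\ge2\chi(u_1)-2\chi(u_0)\ge cN-4.$$
Thus (16) gives $\sigma^+(\epsilon)^2\ge\epsilon q(cN-N^{3/4}-4)$.

Suppose next that $W>N^{3/4}$. Both losses increase with $|u|$, so their covariance is nonnegative. Hence $W^2\operatorname{Var}\rho_0(u)\le4E\chi^2\le3$ for small $\delta$. The density of $u/\sqrt{x_+}$ is at most $\sqrt{x_+}\,\phi$, so
$$\frac\epsilon2\le\frac12-e(x_+)\le\sqrt{x_+}\,E|\rho_0(u)-\tfrac12|\le\frac{\sqrt{3x_+}}W.$$
Since $\rho(\infty)\ge1$, (16) gives $\sigma^+(\epsilon)^2\ge\epsilon^3N^{3/2}/12$.

As $c<1$ was arbitrary, $\sigma^+(\epsilon)^2\ge(1-o(1))\epsilon qN$ uniformly over the competitors and $\sigma_*$. Together with (15) and $C\le(1+o(1))N$, this proves both assertions. ∎

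## References

Adrover, J. G., Ruiz, M., 2025. Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

Anderson, T. W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Berrendero, J. R., Mendes, B. V. M., Tyler, D. E., 2007. On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.* 35, 13–40.

Berrendero, J. R., Zamar, R. H., 1999. Global robustness of location and dispersion estimates. *Statist. Probab. Lett.* 44, 63–72.

Donoho, D. L., Liu, R. C., 1988. The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., Stahel, W. A., 1986. *Robust Statistics: The Approach Based on Influence Functions.* Wiley.

Huber, P. J., 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

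Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Lepski, O. V., 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Martin, R. D., Zamar, R. H., 1989. Asymptotically min-max bias robust M-estimates of scale for positive random variables. *J. Amer. Statist. Assoc.* 84, 494–501.

Martin, R. D., Zamar, R. H., 1993. Bias robust estimation of scale. *Ann. Statist.* 21, 991–1017.

Rousseeuw, P. J., Croux, C., 1994. The bias of k-step M-estimators. *Statist. Probab. Lett.* 20, 411–420.

Van Aelst, S., Willems, G., Zamar, R. H., 2013. Robust and efficient estimation of the residual scale in linear regression. *J. Multivariate Anal.* 116, 278–296.

Yohai, V. J., 1987. High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* 15, 642–656.
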